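# The Limits of Classification with Label Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In classification with Label Distribution Learning (LDL), one output has two jobs: it should be close to the true label distribution, and its highest label should be a good prediction. Wang and Geng proposed LDL4C to reconcile these jobs under absolute loss. We ask how far any algorithm can reconcile them. Each criterion is compared with its optimum over the norm-bounded maximum entropy model in fixed dimension. Guarantees are distribution-free and in expectation, and predictors may be randomized and lie outside the model.

For every number of labels $m\ge2$, the best common approximation factor for absolute loss and excess error probability is exactly $4/3$. For constants that do not depend on $m$, we find the whole trade-off between improving the plug-in bound and giving up absolute loss, and we show that the best common factor for absolute loss and 0/1 error is $3/2$. Excess error probability and 0/1 error have no finite common factor. Learners that output a maximum entropy model, LDL4C included, attain no finite common factor for absolute loss and either classification criterion.

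## 1 Introduction

LDL [Geng, 2016] describes an instance by a probability vector over the labels. In applications, the learned vector is often read as a classifier through its largest entry. Wang and Geng [2019b] pointed out that training and testing then pursue different goals, and proposed LDL4C to remove this inconsistency. LDL4C fits a maximum entropy model using absolute loss, entropy weights and a margin term.

Their analysis involves three risks:

- the absolute loss $L$;
- the error probability in excess of the Bayes error, $G$, which measures *generalization*;
- the probability of disagreeing with the Bayes label, $D$, which measures *discrimination*.

Let $L^*,G^*,D^*$ be the separate optima over the model. Their generalization theorem rests on the plug-in inequality $G\le L$. For the minimizer of absolute loss it gives, in the limit, $L\le L^*$ and $G\le L^*$. However, $G^*$ can be far smaller than $L^*$. One would like an output that is nearly optimal both as a distribution and as a classifier.

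We prove that no algorithm delivers this, and we give matching algorithms for what remains possible. Our contributions are the following.

1) We establish four exact trade-offs. "All $m$" means that the same constants must work for every number of labels.

| Guarantee | Achievable if and only if | Scope |
|---|---|---|
| $L\le(1+a)L^*,\ G\le(1+b)G^*$ | $a+2\sqrt{ab}\ge1$ | each $m$ when $a\ge b$; any $a,b$ when $m=2$ |
| $L\le L^*+\Lambda G^*,\ G\le G^*+\eta L^*$ | $\eta\ge\frac{k+1}{2k}-\Lambda\frac{k^2+k+1}{4k^2}$ for all integers $k\ge1$ | all $m$; $0\le\Lambda\le2$ |
| $L\le(1+a)L^*,\ D\le(1+b)D^*$ | $ab\ge1/4$ | all $m$ |
| $G\le G^*+\alpha,\ D\le D^*+\beta$ | $\sqrt{2\alpha}+\sqrt\beta\ge1$ | each $m$ |

2) We examine two design choices of LDL4C. Keeping the output inside the maximum entropy model raises the factor $4/3$ to infinity. Measuring the fit by KL-divergence, which LDL4C discards, lowers it to one.

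Section 2 reviews earlier work. Section 3 builds the learning method, Section 4 proves the trade-offs, and Section 5 states what is left open.

## 2 Related Work

Gao et al. [2018] noticed the inconsistency in age estimation. Wang and Geng [2019a] connected absolute loss with error probability, extending the plug-in theorem of [Devroye et al., 1996]. LDL4C [Wang and Geng, 2019b] is the closest work to ours. Its successors [Wang and Geng, 2021; Wang et al., 2022] refine the margins and weights and prove upper bounds for particular algorithms. To our knowledge, no lower bound over all learners was known for the two goals together.

Some qualitative facts are classical. Absolute loss leads to medians, while error probability depends on means, so one expects calibration in the sense of [Bartlett et al., 2006] to fail. It is also folklore that a mean has at most twice the absolute loss of a median. Caragiannis et al. [2022] study the distance between the two on the simplex. These facts do not determine the trade-offs above.

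Bousquet et al. [2019] find optimal approximation factors for a single loss, total variation, and separate proper from improper learning. Omnipredictors [Gopalan et al., 2022; Hu et al., 2026] are optimal for many losses, but take a different action for each loss. Here the predicted label must be a maximizer of the reported distribution.

We borrow two tools. Lemma 3 is the usual exponential-weights approach to several objectives [Blackwell, 1956; Freund and Schapire, 1997; Lee et al., 2022]. The map $\Pi_y$ below is isotonic regression for a simple tree order [Robertson et al., 1988].

## 3 The Proposed Method

### 3.1 Preliminary

Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^N$, with $N\ge2$ fixed. Let $\mathcal Y=\{1,\dots,m\}$ with $m\ge2$, and let $\Delta$ be the probability simplex on $\mathcal Y$. We write $\|\cdot\|$ for the $\ell_1$ norm, $e_j$ for a coordinate vector, and $z^\pm=\max\{\pm z,0\}$. The first index at which $p$ is largest is $\operatorname{top}(p)$. If the entries of $v$ sum to zero, then for every $c\in\mathbb R^m$,

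$$\|v\|=2\sum_jv_j^+=2\sum_jv_j^-,\qquad c\cdot v\le\tfrac12(\max c-\min c)\|v\|.\tag{1}$$

A *task* is a distribution on $\mathcal X$ together with a measurable label distribution function $x\mapsto d_x\in\Delta$. The learner receives $n$ independent examples $(x,d_x)$.

A *decision* is a pair $(q,y)\in\Delta\times\mathcal Y$ with $q_y=\max q$. A *predictor* maps each instance to a possibly random decision. The free choice among tied labels is harmless: replacing $q$ by $(1-1/n)q+e_y/n$ makes $y$ the unique maximizer and changes the absolute loss by at most $2/n$.

Put $r(y,d)=\max d-d_y$. The risks of a predictor are

$$L=\mathbb E\|q-d_x\|,\qquad G=\mathbb E\,r(y,d_x),\qquad D=\mathbb P(y\ne\operatorname{top}(d_x)).$$

As in [Wang and Geng, 2019b], the model $\mathcal H$ consists of the maps $h(x)_j\propto\exp(w_j\cdot x)$ with $\|w_j\|_2\le1$. Such a map takes the decision $(h(x),\operatorname{top}(h(x)))$. The *benchmarks* $L^*,G^*,D^*$ are the infima of the three risks over $\mathcal H$.

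**Definition 1.** A *guarantee* is a pair of inequalities, each bounding one risk by a constant plus a nonnegative linear combination of benchmarks. It is *achievable* for a given $m$ if some learner satisfies both inequalities on every task, in expectation over the sample, up to an additive term $\varepsilon_n\to0$ that does not depend on the task.

All coefficients $a,b,\Lambda,\eta,\alpha,\beta$ below are nonnegative.

### 3.2 Promoting a Label

The method fits one model for absolute loss and another for classification. At a test instance they suggest a vector $p$ and a label $f$, which must be merged into a decision. Let $\gamma=\max p-p_f$. If $\gamma=0$, the decision $(p,f)$ matches both suggestions and we use it. Assume from now on that $\gamma>0$.

Define

$$S(t)=\sum_j(p_j-t)^+,\qquad \phi(z)=\max_{I\subseteq\mathcal Y}\frac{\sum_{j\in I}(p_j-z)}{|I|+1}.$$

The function $\phi$ is nonnegative and convex, and $\phi(\max p)=0$. For every $I$ we have $\sum_{j\in I}(p_j-z-\phi(z))\le\phi(z)$, with equality for some $I$. Hence $S(z+\phi(z))=\phi(z)$.

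For a label $y$, obtain $\Pi_yp$ by raising $p_y$ to the level $p_y+\phi(p_y)$ and lowering all larger entries to that level. Then $(\Pi_yp,y)$ is a decision, and $\|\Pi_yp-p\|=2\phi(p_y)$. Put

$$\sigma=\phi(p_f),\qquad\kappa=2\sigma/\gamma.$$

The formula for $\phi$ gives $1\le\kappa<2$, and $\kappa=1$ when $m=2$.

We can also move from $p$ to $\Pi_fp$ gradually. For $0\le s\le\sigma$, let $t(s)\in[p_f+\sigma,\max p]$ solve $S(t(s))=s$, and set

$$q(s)_f=p_f+s,\qquad q(s)_j=\min\{p_j,t(s)\}\quad(j\ne f).$$

Let $k(s)$ be the number of labels with $p_j\ge t(s)$. Since $t'(s)=-1/k(s)$ almost everywhere, the remaining gap is

$$\gamma(s):=t(s)-p_f-s=\int_s^\sigma\Big(1+\frac1{k(z)}\Big)\,dz.\tag{2}$$

**Lemma 1.** *For every $d\in\Delta$ there is $s_0\in[0,\sigma]$ such that*

$$\|q(s)-d\|-\|p-d\|\le2(s-s_0)^+\qquad(0\le s\le\sigma),$$

*and either $s_0=\sigma$ or $r(f,d)\ge\max\{\gamma(s_0),\,\gamma-s_0\}$.*

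*Proof.* Let $s_1=(d_f-p_f)^+$, $s_2=S(\max d)$ and $s_0=\min\{\sigma,s_1+s_2\}$.

Before time $s_1$, coordinate $f$ moves towards $d_f$. Its contribution to the change in loss is therefore at most $s-2\min\{s,s_1\}$. Before time $s_2$, the level $t$ exceeds $\max d$, so all coordinates being lowered move towards $d$. Their contribution is at most $s-2\min\{s,s_2\}$. The sum is at most $2(s-s_0)^+$.

If $s_0<\sigma$, then $s_0=s_1+s_2$ and $r(f,d)\ge t(s_2)-p_f-s_1$. The two claimed bounds follow from $t(s_2)\ge t(s_0)$ and $t(s_2)\ge\max p-s_2$. □

### 3.3 Three Moves

Fix $d\in\Delta$, and write $\ell=\|p-d\|$, $R=r(f,d)$ and $\bar R=\min\{R,\gamma\}$. For a random decision, let

$$X=\mathbb E\|q-d\|-\ell,\qquad Y=\mathbb E\,r(y,d)-R=d_f-\mathbb E\,d_y.$$

These are its extra losses over the two suggestions. Let $K=\{f\}\cup\{j:p_j>p_f+\sigma\}$. We use three moves.

- **Stay:** output $(p,\operatorname{top}(p))$.
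- **Promote:** output $(\Pi_fp,f)$.
- **Spread:** draw $y$ uniformly from $K$ and output $(\Pi_yp,y)$.

The third move may predict a label that neither model suggested. We use it to make the factor $4/3$ independent of $m$.

**Lemma 2.** *For every $d$, the moves satisfy*

$$\begin{array}{lll}
\text{Stay:}&X=0,&Y\le\ell-\gamma;\\
\text{Promote:}&X\le\kappa\bar R,&Y=0;\\
\text{Spread:}&X\le\gamma\kappa(2-\kappa)/2,&Y\le(\ell-\kappa\gamma)/2.
\end{array}$$

*Proof.* Put $v=d-p$. For Stay, $Y=v_f-v_{\operatorname{top}(p)}-\gamma\le\ell-\gamma$.

For Promote, Lemma 1 gives $X\le2(\sigma-s_0)$. This suffices if $s_0=\sigma$. Otherwise $\kappa\bar R\ge\kappa(\gamma-s_0)\ge2(\sigma-s_0)$.

For Spread, the identity $S(p_f+\sigma)=\sigma$ says that $\mathbb E\,p_y=p_f+\sigma$. By the triangle inequality and the convexity of $\phi$ on $[p_f,\max p]$,

$$X\le2\,\mathbb E\,\phi(p_y)\le2\sigma\,\frac{\max p-\mathbb E\,p_y}{\gamma}=\kappa(\gamma-\sigma)=\frac{\gamma\kappa(2-\kappa)}2.$$

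Also $Y=v_f-\mathbb E\,v_y-\sigma$. The coefficients of the linear form $v_f-\mathbb E\,v_y$ lie in $[-1/|K|,\,1-1/|K|]$, so (1) bounds it by $\ell/2$. □

### 3.4 Optimization

It remains to balance the two inequalities of a guarantee from data. In each inequality, replace the risk by the loss of a decision at $d$, and replace each benchmark by the loss of the corresponding suggestion at $d$. Subtracting the right sides from the left sides gives two *violations* $U,V$. For the first row of the table,

$$U=\|q-d\|-(1+a)\|p-d\|,\qquad V=r(y,d)-(1+b)r(f,d).$$

A *rule* maps the suggestions to a random decision without seeing $d$.

**Lemma 3.** *Suppose that for every $\lambda>0$ some rule satisfies $\mathbb EU+\lambda\,\mathbb EV\le0$ for all suggestions and all $d$. Then the guarantee is achievable with $\varepsilon_n=O(n^{-1/2})$. The constant depends on $m$, $N$ and the guarantee.*

*Proof.* On half of the sample, minimize each relevant empirical risk separately over $\mathcal H$. These minimizers supply the suggestions.

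Each has expected excess risk $O(n^{-1/2})$. For absolute loss this follows from the Rademacher bound $2\sqrt2m^2/\sqrt n$ of [Wang and Geng, 2019b, Theorem 2]. Each classification loss is a sum of $m$ indicators of sets $\{x:\operatorname{top}(h(x))=y\}$, multiplied by fixed functions with values in $[0,1]$. These sets are intersections of $m-1$ halfspaces. They have finite VC dimension, and hence Rademacher complexity $O(n^{-1/2})$ [Devroye and Lugosi, 2001].

Let $B$ bound $|U|$ and $|V|$. Process the remaining $n'$ examples in order, with step size $\nu=1/(B\sqrt{n'})$. At example $i$ use the rule for

$$\lambda_i=\exp\Big(\nu\sum_{j<i}(V_j-U_j)\Big),$$

where $U_j,V_j$ are the violations at example $j$, averaged over the rule's randomness. Put

$$\Phi_i=\exp\Big(\nu\sum_{j\le i}U_j\Big)+\exp\Big(\nu\sum_{j\le i}V_j\Big).$$

We have $U_i+\lambda_iV_i\le0$, and $e^z\le1+z+z^2$ for $|z|\le1$. Therefore $\Phi_i\le(1+1/n')\Phi_{i-1}$ and $\Phi_{n'}\le2e$. Both average violations are thus at most $2B/\sqrt{n'}$.

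At test time, use $\lambda_i$ for a uniformly random $i$. Example $i$ is independent of $\lambda_i$ and of the fitted models, so the same bounds hold for the expected test violations. Adding the excess risks of the fitted models completes the proof. □

This is a statistical statement. We do not claim that the initial empirical minimizations are computationally efficient.

## 4 Theoretical Results

Our lower bounds over all learners use one reduction. For a finitely supported distribution $\mu$ on $\Delta$ and $d\sim\mu$, define

$$L_\mu(q)=\mathbb E\|q-d\|,\quad G_\mu(y)=\mathbb E\,r(y,d),\quad D_\mu(y)=\mathbb P(y\ne\operatorname{top}(d)).$$

**Lemma 4.** *Let $p\in\Delta$ satisfy $\max p\le2\min p$. If a guarantee is achievable, then some random decision $(q,y)$ satisfies it exactly, with risks $\mathbb EL_\mu(q)$, $\mathbb EG_\mu(y)$, $\mathbb ED_\mu(y)$ and benchmarks $L_\mu(p)$, $\min G_\mu$, $\min D_\mu$.*

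*Proof.* Let $x$ be uniform on $n^2$ points of $\mathcal X$ with first coordinate $1/2$. Form a random task by drawing their label distributions independently from $\mu$.

The weights $w_j=2\ln\big(p_j/\sqrt{\max p\,\min p}\big)e_1$ have norm at most $\ln2$ and output $p$ on all these points. The weights $w_y=e_1$ and $w_j=0$ for $j\ne y$ always predict $y$. Thus the benchmarks, averaged over the task, are at most the stated values.

With probability at least $1-1/n$, the test instance is absent from the sample. Conditional on this event, its label distribution has law $\mu$ and is independent of the learner's decision. So the conditional law of the decision satisfies the claim up to $\varepsilon_n+2/n$.

The risk triples of random decisions form the convex hull of a compact subset of $\mathbb R^3$, which is compact. Let $n\to\infty$. □

As usual for distribution-free lower bounds, the hard task may depend on $n$.

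### 4.1 Generalization

The first theorem settles the case $a\ge b$, in which classification has at least as much priority as fitting the distribution.

**Theorem 1.** *For every $m\ge2$, the guarantee*

$$L\le(1+a)L^*,\qquad G\le(1+b)G^*\tag{3}$$

*is achievable only if $a+2\sqrt{ab}\ge1$. This condition is also sufficient if $a\ge b$ or $m=2$.*

*In particular, for every $m\ge2$ the best common factor is $4/3$, and the best factor for $L$ compatible with $G\le G^*$ is $2$.*

*Proof. Necessity.* Fix $s>1$, let $\xi>0$ be small, and put $\theta=sm\xi$. Choose $p\in\Delta$ with $p_2=p_j+\xi$ for all $j\ne2$. Let $\mu$ put mass $1-\theta$ on $p$ and mass $\theta$ on $p+(e_1-e_2)/(2m)$. Then

$$L_\mu(p)=s\xi,\qquad \min G_\mu=G_\mu(1)=(1-\theta)\xi,\qquad G_\mu(2)-G_\mu(1)=(s-1)\xi.$$

The triangle inequality gives $L_\mu(q)-L_\mu(p)\ge(1-2\theta)\|q-p\|$. Any decision with $y\ne2$ has $\|q-p\|\ge\xi$. For $\pi=\mathbb P(y\ne2)$, Lemma 4 therefore yields

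$$(1-2\theta)\pi\le as,\qquad(1-\pi)(s-1)\le b.$$

Letting $\xi\to0$ gives $as+b/(s-1)\ge1$. The infimum of the left side over $s>1$ is $a+2\sqrt{ab}$.

*Sufficiency.* Note that $a>0$. By Lemma 3, for each $\lambda>0$ we need a rule with

$$X+\lambda Y\le a\ell+\lambda bR\quad\text{for all }d.\tag{4}$$

If $\lambda\le a$, Stay suffices. Otherwise put

$$\omega=a/\lambda,\qquad\psi=\kappa(2-\kappa)-\lambda(\kappa-1).$$

Let $\zeta$ be the largest number in $[0,\min\{\omega,1-\omega\}]$ with $\zeta\psi\le a$. Use Stay, Promote and Spread with probabilities $\omega-\zeta$, $1-\omega-\zeta$ and $2\zeta$. By Lemma 2 and $\bar R\le\gamma$,

$$X+\lambda Y\le a\ell+(1-\omega-\zeta)\kappa\bar R+(\zeta\psi-a)\gamma\le a\ell+Q\bar R,$$

where $Q=(1-\omega-\zeta)\kappa+\zeta\psi-a$. It remains to show $Q\le\lambda b$. By the choice of $\zeta$, one of three cases holds.

(i) If $\zeta=1-\omega$, then $Q\le0$.

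(ii) If $\zeta=\omega$, then

$$Q=(1-a)\kappa-\frac{a\kappa^2}\lambda\le2\kappa\sqrt{ab}-\frac{a\kappa^2}\lambda\le\lambda b.$$

(iii) If $\zeta\psi=a$, then $0<\psi\le1-\lambda(\kappa-1)$, so $\zeta\ge a+\lambda a(\kappa-1)$. Since $a\ge b$ or $\kappa=1$, we have $a(\kappa-1)\ge b(\kappa-1)$. Hence

$$\omega+\zeta+\frac{\lambda b}\kappa\ge\frac a\lambda+a+\lambda b\Big(\kappa-1+\frac1\kappa\Big)\ge a+2\sqrt{ab}\ge1.$$

This says that $Q=(1-\omega-\zeta)\kappa\le\lambda b$. □

The plug-in bound gives $L\le L^*$ and $G\le L^*$. We next ask how much absolute loss must be given up to lower the coefficient of $L^*$ in the second inequality. For $0\le\Lambda\le2$, define

$$\eta^*(\Lambda)=\sup_{k=1,2,\dots}\left[\frac{k+1}{2k}-\Lambda\,\frac{k^2+k+1}{4k^2}\right].$$

**Theorem 2.** *Let $0\le\Lambda\le2$. The guarantee*

$$L\le L^*+\Lambda G^*,\qquad G\le G^*+\eta L^*$$

*is achievable for all $m$ if and only if $\eta\ge\eta^*(\Lambda)$.*

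Since $\eta^*(0)=1$, the plug-in coefficient cannot be lowered for free, even after adding $G^*$. Since $\eta^*(2)=0$, it can be removed at a cost of $2G^*$ in absolute loss. Each line in the supremum is negative at $\Lambda=2$, so the boundary has infinitely many sides.

The lower bound uses the following example, constructed in Appendix A.

**Lemma 5.** *Let $k\ge1$ be an integer, $\tau=1/(k(k+1))$, $T>0$ and $0<\delta<1$. For all large $m$ there are $\mu,p$ as in Lemma 4 and $\chi:\mathcal Y\to[0,1]$ with the following properties. After multiplying $L_\mu$ and $G_\mu$ by a common positive constant,*

$$L_\mu(p)=2T+4k,\qquad\min G_\mu\le1+\tau,$$

*and every decision $(q,y)$ satisfies*

$$L_\mu(q)-L_\mu(p)\ge2(1-\delta)\chi(y),\qquad G_\mu(y)\ge\frac{k+1}kT(1-\chi(y))-\delta.$$

*Proof of Theorem 2. Necessity.* Lemmas 4 and 5 give a number $\bar\chi=\mathbb E\chi(y)$ with

$$2(1-\delta)\bar\chi\le\Lambda(1+\tau),\qquad\frac{k+1}kT(1-\bar\chi)-\delta\le1+\tau+\eta(2T+4k).$$

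Eliminate $\bar\chi$, let $\delta\to0$, and then let $T\to\infty$. This gives

$$\eta\ge\frac{k+1}{2k}\Big(1-\frac{\Lambda(1+\tau)}2\Big),$$

which is the $k$th term of the supremum.

*Sufficiency.* Put

$$w=\sup_{k\ge1}\frac1k\Big(1-\Lambda\frac{k+1}{2k}\Big)\ge0,\qquad F_k=\max\{1-kw,\ \Lambda/2\}\quad(k\ge0).$$

Draw $J\in\{1,2,\dots,\infty\}$ with $\mathbb P(J>k)=F_k$. For finite $k\ge1$,

$$\mathbb P(J=k)\le w,\qquad F_k\le\frac\Lambda2\Big(1+\frac1k\Big),\qquad\mathbb P(J=\infty)\ge\frac\Lambda2.$$

Rank the labels by decreasing $p_j$. Follow $q(s)$ until the first time $\hat s$ at which $k(s)\ge J$ or $s=\sigma$. Output $q(\hat s)$, with the label of rank $J$ if $\hat s<\sigma$ and with the label $f$ otherwise. In both cases this is a decision.

For $s<\sigma$ we have $\mathbb P(\hat s>s)=F_{k(s)}$. Lemma 1 and (2) give

$$X\le2\,\mathbb E(\hat s-s_0)^+=2\int_{s_0}^\sigma F_{k(s)}\,ds\le\Lambda\gamma(s_0)\le\Lambda R.$$

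The predicted label always has $p_y\ge p_f$. So $Y\le v_f-\mathbb E\,v_y$, where $v=d-p$. The coefficients of this linear form lie in $[-w,\,1-\Lambda/2]$. By (1),

$$Y\le\tfrac12(1-\Lambda/2+w)\,\ell=\eta^*(\Lambda)\,\ell.$$

Both expected violations are nonpositive, and Lemma 3 applies. □

This also describes (3) when fitting the distribution has priority.

**Corollary 1.** *Guarantee (3) is achievable for all $m$ if $ab\ge1/3$. Conversely, if $0<a<1/2$ and (3) is achievable for all $m$, then $a(1+b)\ge(1-2a)^2/3$.*

*Proof.* Maximizing a quadratic in $\Lambda$ for each $k$ gives

$$\Lambda\eta^*(\Lambda)\le\sup_k\frac{(k+1)^2}{4(k^2+k+1)}=\frac13.$$

If $ab\ge1/3$, the rule of Theorem 2 with $\Lambda=\min\{\lambda b,2\}$ therefore satisfies (4).

For the converse, apply Lemmas 4 and 5 with $k=1$ and let $\delta\to0$. This gives $2T(1-a(T+2))\le\frac32(1+b)$. Take $T=(1-2a)/(2a)$. □

As $a\to0$, the smallest product $ab$ that works for all $m$ thus tends to $1/3$, whereas for two labels it tends to $1/4$. In particular, the sufficiency in Theorem 1 does not extend to all $a$, $b$ and $m$.

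### 4.2 Discrimination

We need two elementary inequalities. If the entries of $v$ sum to zero, $c\ge0$ and $i\ne1$, then

$$\|v-c(e_1-e_i)\|-2c\ge\|v\|-2v_1^+-2v_i^-=2\sum_{j\ne1}v_j^+-2v_i^-.\tag{5}$$

If $p_j\ge p_1+\xi$ for all $j\ne1$ and $(q,1)$ is a decision, then $q_1\ge1/m\ge p_1+\xi(1-1/m)$. Hence

$$\|q-p\|\ge2\xi(1-1/m).\tag{6}$$

**Theorem 3.** *The guarantee $L\le(1+a)L^*$, $D\le(1+b)D^*$ is achievable for all $m$ if and only if $ab\ge1/4$. Thus the best common factor valid for all $m$ is $3/2$. For a fixed $m$, the pair $a=b=0$ is achievable if and only if $m=2$.*

*Proof. Sufficiency.* Now $f$ is the suggestion for $D$. Put $c=2\sigma=\kappa\gamma$. Promote always increases the absolute loss by at most $c$. If $\operatorname{top}(d)=f$, Lemma 2 shows that Promote does not increase it at all. In that case Spread has $Y\ge0$, so the same lemma gives $\ell\ge c$.

Promote with probability $\pi=(1-ac/\lambda)^+$, and Stay otherwise.

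- If $\operatorname{top}(d)=f$, then $\mathbb EU+\lambda\mathbb EV\le\lambda(1-\pi)-a\ell\le0$.
- Otherwise, $\mathbb EU+\lambda\mathbb EV\le\pi c-\lambda b\le\lambda/(4a)-\lambda b\le0$.

For $m=2$ and $a=b=0$, use $\pi=\lambda/(\lambda+c)$ instead. If $\operatorname{top}(d)=f$, Promote decreases the loss by exactly $c$, so $\mathbb EU+\lambda\mathbb EV=-\pi c+\lambda(1-\pi)=0$. Otherwise Stay predicts correctly, and the sum is at most $\pi c-\lambda(1-\pi)=0$. Lemma 3 applies to both rules.

*Necessity.* Let $k=m-1\ge2$, fix $s\in(1/k,k)$, and put $\theta=1/(1+s)$. Choose $p$ with $p_j=p_1+\xi$ for all $j\ne1$, where $\xi>0$ is small. Draw $i$ uniformly from $\{2,\dots,m\}$. For small $\epsilon>0$, let $\mu$ be the law of

$$d=\begin{cases}p+\epsilon(e_i-e_1)&\text{with probability }1-\theta,\\ p+(\xi+\epsilon)(e_1-e_i)&\text{with probability }\theta.\end{cases}$$

The top labels in the two cases are $i$ and $1$. Therefore $D_\mu(1)=1-\theta$, and every other label has an error larger by $(1-\theta)(1/s-1/k)$.

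Also $L_\mu(p)\le2\theta\xi+2\epsilon$. Averaging (5) over $i$ gives

$$L_\mu(q)-L_\mu(p)\ge\theta(s-1/k)\|q-p\|-4\epsilon.$$

For $\pi=\mathbb P(y=1)$, Lemma 4 and (6) yield

$$\pi(1-1/m)(s-1/k)\le a+O(\epsilon),\qquad(1-\pi)(1/s-1/k)\le b.$$

Letting $\epsilon\to0$, we obtain

$$\frac a{(1-1/m)(s-1/k)}+\frac b{1/s-1/k}\ge1.$$

This excludes $a=b=0$ for every $m\ge3$. As $m\to\infty$, it gives $a/s+bs\ge1$ for all $s>0$, which means $ab\ge1/4$. □

Wang and Geng [2019b] describe LDL4C as balancing generalization against discrimination. The next theorem shows that every learner must strike such a balance, even if it ignores absolute loss.

**Theorem 4.** *For every $m\ge2$, the guarantee $G\le G^*+\alpha$, $D\le D^*+\beta$ is achievable if and only if $\sqrt{2\alpha}+\sqrt\beta\ge1$. The guarantee $G\le CG^*$, $D\le CD^*$ is not achievable for any finite $C$.*

*Proof. Sufficiency.* Let $f$ and $f'$ be the suggestions for $G$ and $D$. For every $d$,

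$$2(d_f-d_{f'})+\mathbf 1\{\operatorname{top}(d)=f'\}-\mathbf 1\{\operatorname{top}(d)=f\}\le1.$$

This is trivial if $f=f'$. Otherwise, $d_f-d_{f'}$ is at most $1$, $0$ or $1/2$ according as the top label is $f$, $f'$ or neither.

Predict $y=f'$ with probability $2\lambda/(1+2\lambda)$ and $y=f$ otherwise, and output $q=e_y$. Then

$$\mathbb EU+\lambda\mathbb EV\le\frac1{2+1/\lambda}-(\alpha+\lambda\beta).$$

By Cauchy–Schwarz, $(\alpha+\lambda\beta)(2+1/\lambda)\ge(\sqrt{2\alpha}+\sqrt\beta)^2\ge1$. Lemma 3 applies.

*Necessity.* Let $u$ be the uniform vector and $0<\theta<1/2$. Let $\mu$ put mass $1-\theta$ on $(1-\epsilon)u+\epsilon e_1$ and mass $\theta$ on $\epsilon u+(1-\epsilon)e_2$.

Label $2$ has $G_\mu\le\epsilon$ and $D_\mu=1-\theta$. Every other label has $G_\mu\ge\theta(1-\epsilon)$, and $\min D_\mu=\theta$. For $\pi=\mathbb P(y=2)$, Lemma 4 gives

$$(1-\pi)\theta(1-\epsilon)\le\alpha+\epsilon,\qquad\pi(1-2\theta)\le\beta.$$

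Letting $\epsilon\to0$ gives $\alpha/\theta+\beta/(1-2\theta)\ge1$. The infimum of the left side over $\theta$ is $(\sqrt{2\alpha}+\sqrt\beta)^2$.

Under the multiplicative guarantee, the same example forces $\pi\to1$ as $\epsilon\to0$. Then $1-\theta\le C\theta$, which fails for small $\theta$. □

### 4.3 The Model and the Loss

Our predictors lie outside the maximum entropy model, and this cannot be avoided. The following result covers LDL4C under any choice of sample weights, margin and regularization.

**Proposition 1.** *Let $m\ge2$ and $C<\infty$. A learner that outputs a model $h(x)_j\propto\exp(w_j\cdot x)$, even with random and unbounded weights, cannot achieve $L\le CL^*$ together with either $G\le CG^*$ or $D\le CD^*$.*

*Proof.* Give mass $(1-\theta)/2$ to each of $x_1=e_1$ and $x_2=e_2$, and mass $\theta$ to $x_3=(e_2-2e_1)/3$. All three have the label distribution $d\propto(e^{1/2},1,\dots,1)$.

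Take $w_j=0$ for $j\ne1$. The choice $w_1=(e_1+e_2)/2$ shows that $L^*\le2\theta$. The choice $w_1=(e_1+3e_2)/4$ shows that $G^*=D^*=0$. So either classification guarantee forces the learner to predict label $1$ at $x_3$ with probability tending to one.

For any model, put $z_i=(w_1-w_2)\cdot x_i=\ln(h(x_i)_1/h(x_i)_2)$. Predicting label $1$ at $x_3$ requires $z_2\ge2z_1$, so $z_1$ and $z_2$ cannot both lie in $(0.4,0.6)$. By continuity of the log-ratio at $d$, the absolute loss at $x_1$ or $x_2$ is then at least some $c_m>0$ that depends only on $m$. Hence $c_m(1-\theta)/2\le2C\theta$, which fails for small $\theta$. □

Finally, the conflict in Theorem 1 depends on the choice of absolute loss. Let $L_{\rm KL}=\mathbb E\,\mathrm{KL}(d_x\|q)$, with benchmark $L_{\rm KL}^*$. The next statement is what omniprediction [Gopalan et al., 2022] leads one to expect. We include a direct proof for comparison.

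**Proposition 2.** *For every $m\ge2$, the guarantee $L_{\rm KL}\le L_{\rm KL}^*$, $G\le G^*$ is achievable.*

*Proof.* Given $p$, $f$ and $\lambda$, let $\pi\in\Delta$ minimize

$$Z(\pi)=\sum_jp_j\exp\big(\lambda(\mathbf 1\{j=f\}-\pi_j)\big).$$

Let $q_j$ be the $j$th summand divided by $Z(\pi)$, and draw $y\sim\pi$. The optimality conditions say that $\pi$ is supported on maximizers of $q$, so $(q,y)$ is a decision. For every $d$,

$$\mathrm{KL}(d\|q)-\mathrm{KL}(d\|p)+\lambda(d_f-\mathbb E\,d_y)=\ln Z(\pi)\le\ln Z(e_f)=0.$$

For suggestions from $\mathcal H$ we have $q_j\ge\min\{p_j,1/m\}\ge e^{-2}/m$, so the violations are bounded. The KL loss is Lipschitz in the scores $w_j\cdot x$, so its empirical minimizer has excess risk $O(n^{-1/2})$ by vector contraction [Maurer, 2016]. The proof of Lemma 3 now applies unchanged. □

## 5 Conclusions

Under absolute loss, no algorithm removes the inconsistency between fitting a label distribution and classifying with it in the distribution-free sense. The best common factor for absolute loss and excess error probability is $4/3$ for any number of labels. It is attained by fitting two models and merging their outputs at random, while learners that output a single maximum entropy model attain no finite factor.

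Two questions remain open. For $m\ge3$ and $a<b$, we bound the boundary of (3), and find its limiting behaviour over all $m$ as $a\to0$, but do not determine it exactly. The curves in Theorems 2 and 3 are exact for constants valid for all $m$, and a fixed $m\ge3$ may permit better ones.

## A Proof of Lemma 5

Split the labels into $\{1\}$, a set $A$ of size $k$, and a set $C$ of size $m-k-1$. Choose $p\in\Delta$ with

$$p_j=p_1+\xi\quad(j\in C),\qquad p_j=p_1+(1+\tau)\xi\quad(j\in A).$$

Take $0<\theta\le\min\{T,\delta\}/2$ and put $\rho=1-k/|C|-\theta$. For all large $m$, we have $\rho(1-1/m)\ge1-\delta$.

Let $\mu$ be the normalized mixture of three components:

1. with weight $1$, the vector $p$;
2. with weight $k$, the vector $p+2\xi(e_1-e_i)$, where $i$ is uniform in $C$;
3. with weight $\theta$, the vector $p+(T/\theta)\xi(e_1-e_i)$, where $i$ is uniform in $A$.

Take $\xi>0$ so small that all these vectors are positive and $\max p\le2\min p$. Multiply $L_\mu$ and $G_\mu$ by $(1+k+\theta)/\xi$. Then $L_\mu(p)=4k+2T$. Define $\chi(1)=1$, $\chi=1/(k+1)$ on $C$, and $\chi=0$ on $A$.

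*Error probability.* Label $1$ is highest in components 2 and 3, so $G_\mu(1)=1+\tau$. Component 3 alone gives $G_\mu(y)\ge T-2\theta$ for $y\in C$, and $G_\mu(y)\ge(1+1/k)T-2\theta$ for $y\in A$. These are the required bounds, since $2\theta\le\delta$.

*Absolute loss.* Write $q=p+\xi v$. Component 1 contributes $\|v\|$ to $L_\mu(q)-L_\mu(p)$. By (5) and (1), component 2 contributes at least $2k\sum_{j\ne1}v_j^+-k\|v\|/|C|$. By the triangle inequality, component 3 contributes at least $-\theta\|v\|$. Thus

$$L_\mu(q)-L_\mu(p)\ge\rho\Big(\|v\|+2k\sum_{j\ne1}v_j^+\Big).\tag{7}$$

We check the three kinds of predicted label.

- If $y\in A$, the right side of (7) is nonnegative.
- If $y=1$, it is at least $2\rho(1-1/m)$ by (6).
- If $y\in C$, then $q_y\ge q_j$ gives $v_j^-\ge\tau-v_y^+$ for each $j\in A$. By (1), $\|v\|\ge2k(\tau-v_y^+)$. So the right side of (7) is at least $2\rho k\tau=2\rho/(k+1)$.

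In every case it is at least $2(1-\delta)\chi(y)$. □

## References

[Bartlett et al., 2006] P. Bartlett, M. Jordan, and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 101, 2006.

[Blackwell, 1956] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6, 1956.

[Bousquet et al., 2019] O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. In *COLT*, 2019.

[Caragiannis et al., 2022] I. Caragiannis, G. Christodoulou, and N. Protopapas. Truthful aggregation of budget proposals with proportionality guarantees. arXiv:2203.09971, 2022.

[Devroye and Lugosi, 2001] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[Devroye et al., 1996] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[Freund and Schapire, 1997] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 55, 1997.

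[Gao et al., 2018] B. Gao, H. Zhou, J. Wu, and X. Geng. Age estimation using expectation of label distribution learning. In *IJCAI*, 2018.

[Geng, 2016] X. Geng. Label distribution learning. *IEEE TKDE*, 28(7), 2016.

[Gopalan et al., 2022] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. In *ITCS*, 2022.

[Hu et al., 2026] L. Hu, K. Tian, and C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577, 2026.

[Lee et al., 2022] D. Lee, G. Noarov, M. Pai, and A. Roth. Online minimax multiobjective optimization: Multicalibeating and other applications. In *NeurIPS*, 2022.

[Maurer, 2016] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

[Robertson et al., 1988] T. Robertson, F. Wright, and R. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

[Wang and Geng, 2019a] J. Wang and X. Geng. Theoretical analysis of label distribution learning. In *AAAI*, 2019.

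[Wang and Geng, 2019b] J. Wang and X. Geng. Classification with label distribution learning. In *IJCAI*, 2019.

[Wang and Geng, 2021] J. Wang and X. Geng. Label distribution learning machine. In *ICML*, 2021.

[Wang et al., 2022] J. Wang, X. Geng, and H. Xue. Re-weighting large margin label distribution learning for classification. *IEEE TPAMI*, 44, 2022.
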